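\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3cm]{geometry}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\lL}{\lesssim_{\Lambda}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Unadjusted Langevin for a Solute in a Fluid]{Unadjusted Langevin for a Solute in a Fluid: Delocalization of Bias without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

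\begin{document}
\begin{abstract}
Molecular simulations track a few solute coordinates inside a very large solvent, with a time step chosen without regard to the size of the solvent. Known results on delocalization of bias do not cover this situation: a fluid is not log-concave, it has no fixed interaction graph, and its relaxation time diverges with its volume. We prove delocalization for the unadjusted Langevin algorithm applied to an anchored solute in a three-dimensional fluid with weak, saturating, short-range interactions. The solute may be multimodal and may couple to the fluid with any strength. The bias of the solute marginal, and of the solvent marginal in every window of fixed size, is at most a power of the step size, with no dependence on the number of particles. The number of iterations needed to compute these marginals is also independent of the number of particles. The main tool is a new gradient estimate: on functions of unlabeled particles, the nonconvex dynamics obeys, up to a constant and for all time, the bound satisfied by convex potentials. An example shows that the conclusion fails for arbitrarily weak solvent forces that do not conserve momentum.
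\end{abstract}
\maketitle

\section{Introduction}
A Gibbs distribution $\pi\propto\exp(-V)$ is stationary for the Langevin dynamics
\begin{equation}\label{eq:LD}
\mathrm dX_t=-\nabla V(X_t)\dd t+\sqrt2\dd B_t .
\end{equation}
The unadjusted Langevin algorithm replaces \eqref{eq:LD} by the chain
\begin{equation}\label{eq:ULA}
X_{k+1}=X_k-h\nabla V(X_k)+\sqrt2\,(B_{(k+1)h}-B_{kh}),
\end{equation}
whose stationary distribution $\pi_h$ differs from $\pi$. In this paper $X=(\theta,x)$, where $\theta$ consists of $K$ internal angles of a solute and $x=(x_1,\dots,x_N)$ lists the positions of $N$ solvent particles in a periodic box of side $L$. The dimension is $d=K+3N$, and the density $N/L^3$ stays of order one as $N$ grows.

\subsection{Motivation}
Chen, Cheng, Niles-Weed and Weare \cite{CCNW} observed that low-dimensional marginals of $\pi_h$ can be accurate at step sizes for which $\pi_h$ as a whole is far from $\pi$. They named this \emph{delocalization of bias}. Their motivating example is molecular dynamics, where most variables describe a solvent that is of no interest in itself. Their main theorem concerns strongly log-concave targets on a sparse graph, and they leave the physical problem open.

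A fluid differs from those targets in three ways. Its potential is not convex. Any two particles can become neighbors, so there is no sparse graph. Most importantly, particles are conserved, so a density fluctuation of wavelength $r$ survives for a time of order $r^2$. The spectral gap is therefore $O(L^{-2})$, however weak the interaction. Discretization errors are made everywhere in the solvent, and no exponential damping stops them from reaching the solute. We ask whether they accumulate there.

\subsection{Literature review}
At fixed dimension, the bias of \eqref{eq:ULA} has an expansion in $h$ \cite{TT}. Non-asymptotic bounds for the full distribution, such as \cite{Dal,DM,VW,PW}, use convexity or a log-Sobolev inequality and grow polynomially with $d$. Dimension-free bounds for averaged observables were obtained in \cite{DE,BS} when the dynamics contracts at a dimension-free rate.

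For individual marginals, \cite{CCNW} gives bounds that are polylogarithmic in $d$. Lacker and Zhou \cite{LZ} removed the logarithms, replaced convexity by log-Sobolev and conditional transport inequalities, and treated weak interactions. Unadjusted Hamiltonian Monte Carlo and underdamped Langevin are studied in \cite{CCNW2}, and ridge-separable posteriors in \cite{CPW}. Apart from the Gaussian case, these bounds deteriorate as the convexity or log-Sobolev constant tends to zero. In particular, ``weak'' in \cite{LZ,CCNW2} means small compared with that constant, which for a fluid would force the interaction to vanish as $L\to\infty$. We know of no earlier bound, uniform in both $N$ and time, on the bias of a solute in an interacting fluid. The effect of the time step on solute free energies has been studied numerically, for instance in \cite{Ast}.

Our gradient estimate is related to curvature bounds for particle systems. These are known for independent particles \cite{EH}, and in an integrated form for certain reversible interacting systems \cite{BCDP}. We need a bound that holds from every configuration and for the non-reversible chain \eqref{eq:ULA}. We also use several established ideas: the microscopic stress tensor \cite{IK}, which underlies the hydrodynamic limit in \cite{Var}; a gain of integrability in the spirit of Meyers \cite{Mey}; matching bounds obtained from a Poisson equation \cite{Pey,AST}; the log-Harnack inequality \cite{RW}; Dobrushin's method as in \cite{Wu}; and the link between Fisher information and time averages \cite{GLWY}.

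\subsection{Main results}
\subsubsection{A local metric}
In a fluid, the natural counterpart of a small set of coordinates is a small region of space. Fix $\Lambda\ge1$. A \emph{local observable} is a $C^1$ function $f$ of $\theta$ and of the unlabeled particles in some ball $B_\Lambda(z_0)$, with $|f|\le1$ and $|\nabla f|_2\le1$. Set
\[
W_{\rm loc}(\mu,\nu)=\sup\{|\mu(f)-\nu(f)|: f\text{ is a local observable}\}.
\]
The supremum runs over all centers $z_0$. Like the $W_{2,\ell^\infty}$ metric of \cite{CCNW}, it therefore measures the worst marginal and not an average one. Up to a constant depending on $K$, it bounds the $W_1$ distance between the solute marginals.

\subsubsection{A negative example}
One might expect weak, short-range forces to be enough for delocalization. They are not, even for independent particles.

\begin{example}\label{ex:ratchet}
Fix the density, any $h>0$ and any $\varepsilon_0\in(0,1]$. For all large $L$ there is a function $v_L$ on the box, with $C^2$ norm at most $\varepsilon_0$, such that $V=\sum_iv_L(x_i)$ satisfies $W_{\rm loc}(\pi_h,\pi)\ge c$. The constant $c>0$ depends only on the density.
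\end{example}

The discretization turns an asymmetric periodic field into a slow pump, which eventually empties most of the box; see Appendix \ref{app:ex}. A positive result must use a property that rules out such pumping. We use Newton's third law, that is, translation invariance of the solvent energy.

\subsubsection{A solute in an interacting solvent}
\begin{theorem}[informal]
Suppose the solvent has a translation-invariant, finite-range, saturating interaction whose strength is below a threshold depending only on the density. Then, for every anchored solute,
\[
W_{\rm loc}(\pi_h,\pi)\le Ch^{1/90},
\]
with $C$ independent of $N$. Moreover, the algorithm computes the mean of any local observable to accuracy $\varepsilon$ in a number of iterations that is polynomial in $1/\varepsilon$ and independent of $N$.
\end{theorem}

There is no logarithm of $N$ in this bound, and the threshold does not depend on the solute. The exponent is not optimized.

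\subsection{Organization of this paper}
Section \ref{sec:main} defines the model, states the results and outlines the argument. Section \ref{sec:disc} discusses their scope. The appendices contain the complete proofs.

\subsection{Notations}
Let $\bT=(\bR/L\bZ)^3$, and let $p_s$ be the kernel of $e^{s\Delta}$ on $\bT$. For $v\in(\bR^3)^N$ we write $|v|_p=(\sum_i|v_i|^p)^{1/p}$; a $\theta$ component, if present, counts as one more block. For matrices, $|\cdot|_p$ is the operator norm. For random variables, $\|Y\|=(\bE|Y|^2)^{1/2}$, and $\bE_k$ denotes conditioning on $X_0,\dots,X_k$. A function is \emph{symmetric} if it is invariant under permutations of the solvent particles. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and those called $c$ or $C$, depend only on the density bound $\rho_0$ below. Those in $\lL$ and $C_\Lambda$ may also depend on $\Lambda$. None depends on $N$, $L$, $h$ or $\beta$.

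\section{Solutes in Weakly Interacting Solvents}\label{sec:main}
\subsection{Solute--solvent models}
The state space is $(\bR/2\pi\bZ)^K\times\bT^N$. Throughout, $\rho=N/L^3\in[1/\rho_0,\rho_0]$, $K\le\Lambda$ and $L\ge20\Lambda$. The potential is
\[
V(\theta,x)=V_0(x)+W(\theta,x),\qquad V_0(x)=\int_\bT U(x-z)\dd z,
\]
where $U$ is an energy density of the following kind.

A \emph{local functional of range $\ell$} is a symmetric $C^1$ function $a(y_1,\dots,y_m)$ of any number of points of $\bR^3$, with $a(\emptyset)=0$, that does not change when a point with $|y_j|\ge\ell$ is deleted. We write $a(x-z)$ for its value on the particles near $z$, as seen from $z$. Let $[a]=\sup(|a|+|\nabla a|_{4/3})$, the supremum being over all $m$ and all positions.

\begin{assumption}[solvent]\label{as:solvent}
$U$ is a $C^2$ local functional of range $1$. With the stress tensor $S=-U\,I-\sum_j\nabla_jU\otimes y_j$, it satisfies $[U]+[S]+\sup|\nabla^2U|_4\le\beta$.
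\end{assumption}

\begin{assumption}[solute]\label{as:solute}
$W$ is symmetric and $C^2$, depends only on $\theta$ and the particles in $B_\Lambda(0)$, and satisfies $|W|+|\nabla W|_{4/3}+|\nabla^2W|_2\le\Lambda$.
\end{assumption}

These bounds are uniform in the number of nearby particles, which is what we mean by a saturating interaction. They play the role of the usual global bound on $\nabla^2V$. We require $\beta$ to be small, while $\Lambda$ is arbitrary.

We write $Q$ for the kernel of \eqref{eq:ULA} and $P_t$ for the semigroup of \eqref{eq:LD}. The objects $\bar Q$, $\bar P_t$, $\bar\pi$ are defined like $Q$, $P_t$, $\pi$ but with $W=0$. Since $Q$ has a positive continuous density on a compact space, $\pi_h$ is unique and the law of $X_k$ converges to it.

\subsection{Convergence bound for unadjusted Langevin}
We start the chain from any $\theta$ and from independent uniform solvent positions.

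\begin{theorem}\label{thm:main}
There is $\beta_0>0$, depending only on $\rho_0$, with the following property. Let Assumptions \ref{as:solvent} and \ref{as:solute} hold with $\beta\le\beta_0$. Then, for all $h>0$,
\begin{equation}\label{eq:bias}
W_{\rm loc}(\pi_h,\pi)\le C_\Lambda h^{1/90}.
\end{equation}
Moreover, for every local observable $f$ and every $k\ge1$,
\begin{equation}\label{eq:avg}
\bE\Big|\frac1k\sum_{j<k}f(X_j)-\pi(f)\Big|\le C_\Lambda\big(h^{1/90}+(kh)^{-1/36}\big).
\end{equation}
\end{theorem}

The proof rests on three results. From now on the hypotheses of Theorem \ref{thm:main} are in force, $\beta_0\le1$, and $h$ is below a small constant depending on $\Lambda$. For larger $h$ the theorem is trivial.

The first result replaces convexity. The Hessian bound alone would give it only with the factor $e^{C\beta t}$.

\begin{theorem}\label{thm:grad}
For every symmetric $C^1$ function $g$, all $k\ge0$ and all $t\ge0$,
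\[
|\nabla\bar Q^kg|_2^2\le C\,\bar Q^k|\nabla g|_2^2,\qquad |\nabla\bar P_tg|_2^2\le C\,\bar P_t|\nabla g|_2^2 .
\]
\end{theorem}
\begin{proof}[Sketch of proof]
Along a trajectory, $Z_s=\nabla\bar P_{t-s}g(X_s)$ is a martingale plus the drift $\nabla^2V_0Z_s$. By translation invariance, $Z\cdot\nabla^2V_0Z$ involves only differences $Z_i-Z_j$ between neighbors. Two neighbors can exchange places in unit time with probability bounded below, and since $g$ is symmetric this exchanges $Z_i$ and $Z_j$. The differences are therefore controlled by the quadratic variation of $Z$, which absorbs the Hessian term when $\beta$ is small. Appendix \ref{app:grad} proves the theorem together with weighted and $\ell^4$ versions.
\end{proof}

The second result says that the algorithm never builds up a density profile. For a random configuration $x$, define
\[
\varrho_s(z)=\sum_ip_s(x_i-z)-\rho,\qquad M(x)=\sup_{r\ge1,\ z\in\bT}r^{9/10}\,\|\varrho_{r^2}(z)\| .
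\]

\begin{proposition}\label{prop:flat}
We have $\sup_kM(X_k)\le C_\Lambda$, and $M(X^*)\le C$ for $X^*\sim\bar\pi$.
\end{proposition}
\begin{proof}[Sketch of proof]
The density solves a heat equation driven by the double divergence of a stress, and the discretization error has the same form. The gradient estimate shows that the stress contribution at scale $r$ is a Lipschitz function of the configuration a time $r^2$ earlier, with a constant proportional to $\sqrt\beta$. Its average over translates of that configuration is zero. The distance to these translates is controlled by $M$, which leads to $M\le C\sqrt\beta\,(1+M)+C_\Lambda\sqrt{1+M}$. The $\ell^4$ estimate handles the solute. See Appendix \ref{app:flat}.
\end{proof}

The third result concerns the exact dynamics. It says that in time $T$ a local observable forgets any initial displacement of length much less than $T$.

\begin{proposition}\label{prop:relax}
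Let $f$ be a local observable, $1\le\ell\le T$, and $g_T=T^{-1}\int_0^TP_tf\dd t-\pi(f)$. There is a function $\Theta\ge0$ with $\bar\pi(\Theta)\lL(\ell/T)^{1/3}$ such that $|g_T(X')|\le\Theta(X)$ whenever $|X-X'|_2\le\ell$.
\end{proposition}

The proof is in Appendix \ref{app:relax}.

\begin{proof}[Sketch of proof of Theorem \ref{thm:main}]
By the weighted gradient estimate, $g_T$ depends essentially only on a region of radius $R\approx\sqrt T$. By Proposition \ref{prop:flat}, the particles of $X_k$ in this region can be matched to those of an equilibrium sample with total displacement $\ell\approx R^{8/5}\ll T$. Proposition \ref{prop:relax} then shows that $g_T(X_k)$ is small, for every $k$. Finally, over a time $T\le h^{-1/5}$ the algorithm follows the exact dynamics in this region. Appendix \ref{app:main} gives the details.
\end{proof}

\subsection{Examples of solute--solvent models}
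Let $\eta=\eta_0^4$, where $\eta_0\in C_c^\infty(B_{3/4};[0,1])$ equals $1$ on $B_{1/2}$. Let $A$ be a random $3\times3$ matrix with a smooth density supported in $\{|A-I|_2<1/10\}$. Then $m_A(y)=\sum_j\eta(Ay_j)$ is a smooth particle count. Let $\vartheta$ be a smooth cutoff equal to $1$ on $[0,m_0]$ and $0$ on $[m_0+1,\infty)$, for any fixed $m_0$.

\begin{example}\label{ex:models}
The following solvents satisfy Assumption \ref{as:solvent} with $\beta$ proportional to the inverse temperature $\varepsilon$.
\begin{enumerate}
\item[(a)] Smooth penetrable spheres: $U=\varepsilon\,\bE_A[1-e^{-m_A}]$.
\item[(b)] Pair interactions with a crowding cutoff: $U=\frac\varepsilon2\,\bE_A[\vartheta(m_A)]\sum_{i\ne j}\chi(y_i)\phi(y_i-y_j)$. Here $\phi\in C_c^2(B_{1/8})$ is any even function and $\chi\in C_c^\infty(B_{1/8})$ has integral one. Then $V_0=\varepsilon\sum_{i<j}\phi(x_i-x_j)$ whenever no unit ball holds more than $m_0$ particles.
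\end{enumerate}
Assumption \ref{as:solute} holds, for some $\Lambda$, for $W=W_{\rm int}(\theta)+\vartheta(\sum_i\eta(x_i/\ell))\sum_i\phi_{\rm s}(\theta,x_i)$. Here $W_{\rm int}$ and $\phi_{\rm s}$ are $C^2$ functions of any size, and $\phi_{\rm s}(\theta,\cdot)$ is supported in $B_{\ell/2}$.
\end{example}

Other interaction ranges reduce to these by a change of units. The bounds are checked in Appendix \ref{app:ex}.

\section{Discussion and Conclusions}\label{sec:disc}
Theorem \ref{thm:main} shows that delocalization of bias does not require convexity, a fixed interaction graph, or a relaxation rate that is uniform in the dimension. In a fluid, their role is taken by two symmetries that the algorithm preserves exactly: permutation of the particles, and translation invariance of the solvent energy. Example \ref{ex:ratchet} shows that the second cannot be dropped.

The result has clear limits. The solvent must be weakly interacting and saturating, so dense Lennard-Jones liquids and Coulomb forces are not covered. The solute is anchored and the dynamics is overdamped. The proof is also specific to three dimensions: Lemma \ref{lem:FK} needs dimension at least three, while a displacement of order $R^{n/2}$ in dimension $n$ is small compared with $R^2$ only for $n\le3$. Finally, we expect the true bias to be of order $h$ for smooth potentials, as it is at fixed $N$ \cite{TT}, but we do not prove this.

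\appendix
\section{Proofs of the Gradient Estimates}\label{app:grad}
Write $F=-\nabla V_0$, $b=-\nabla V$ and $n=\lceil1/h\rceil$, and fix a probability density $\chi\in C_c^\infty(B_1)$. For $r\ge1$ and a set $\Sigma\subset\bT$ of one or two points, define the weight $w=w_{r,\Sigma}=\exp(r^{-1}p_{r^2}*\dist(\cdot,\Sigma))$. It satisfies
\[
1\le w\asymp e^{\dist(\cdot,\Sigma)/r},\qquad|\nabla\log w|\le r^{-1},\qquad|\nabla^2\log w|\lesssim r^{-2}.
\]
For $Z\in(\bR^3)^N$, $wZ$ denotes the vector $(w(x_i)Z_i)_i$.

\subsection{Consequences of the two symmetries}
\begin{lemma}\label{lem:newton}
Fix $x$ and let $I_z=\{i:x_i\in B_5(z)\}$.
\begin{enumerate}
\item[(i)] Let $a$ be a local functional of range at most $3$ with $[a]\lesssim\beta$, and let $\xi\in C^1(\bT)$. Then $\nabla_x\int\xi(z)a(x-z)\dd z=\int(\xi(z)\mu_z+\nu_z)\dd z$, where $\mu_z,\nu_z\in(\bR^3)^N$ are supported on $I_z$, and
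\[
\textstyle\sum_i\mu_{z,i}=0,\qquad|\mu_z|_{4/3}\lesssim\beta,\qquad|\nu_z|_{4/3}\lesssim\beta|\nabla\xi(z)| .
\]
\item[(ii)] $\nabla^2V_0=\int H_z\dd z$, where $H_z$ is symmetric, is supported on $I_z\times I_z$, annihilates constant vectors, and satisfies $|H_z|_p\lesssim\beta$ for $4/3\le p\le4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $Z$, let $c_0(z)$ be the mean of $Z_i$ over the particles in $B_4(z)$, or zero if there are none. Put $c=\chi*c_0$. If $B_3(z)$ contains no particle, the integrands below vanish. Otherwise $c(z)$ and $\nabla c(z)$ are linear in $(Z_i)_{i\in I_z}$, and for constant $Z$ they equal that constant and zero. Since $B_3(z)\subset B_4(z')$ for $|z-z'|\le1$, Jensen's inequality gives
\[
|c(z)|^p+|\nabla c(z)|^p+\sum_{x_i\in B_3(z)}|Z_i-c(z)|^p\lesssim\sum_{i\in I_z}|Z_i|^p .
\]
On functions of $x-z$ we have $\sum_i\nabla_i=-\nabla_z$. Integration by parts in $z$ gives
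\[
\int\xi\,\nabla a\cdot Z\dd z=\int\big\{\xi\,\big(\nabla a\cdot(Z-c)+a\dv c\big)+a\,c\cdot\nabla\xi\big\}\dd z,
\]
which proves (i). If $\tilde c$ is built from a second vector $\tilde Z$, the same integration by parts yields
\begin{multline*}
\nabla^2V_0[Z,\tilde Z]=\int\big\{\nabla^2U[Z-c,\tilde Z-\tilde c]+\dv c\;\nabla U\cdot(\tilde Z-\tilde c)+\dv\tilde c\;\nabla U\cdot(Z-c)\\
+U\big(\dv c\,\dv\tilde c-\operatorname{tr}(\nabla c\nabla\tilde c)\big)\big\}\dd z .
\end{multline*}
The integrand defines $H_z$. Its bound follows because $|\nabla^2U|_p\lesssim\beta$, by symmetry and interpolation.
\end{proof}

Each $i$ belongs to $I_z$ for $z$ in a set of bounded volume. Hence $|\nabla^2V_0|_p\lesssim\beta$, and the restriction of $F$ to the particles in any unit ball has $\ell^{4/3}$ norm $O(\beta)$.

\begin{lemma}\label{lem:swap}
\textup{(i)} Every local observable satisfies $\sup_k|\nabla Q^kf|_2\lL1$.

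\textup{(ii)} Let $|x_i-x_j|\le10$, and let $X^{ij}$ be $X$ with $x_i$ and $x_j$ exchanged. Suppose $W=0$, or $|x_i|\ge R_\Lambda$ for a suitable constant $R_\Lambda$. Then $Q^n(X,\cdot)$ and $Q^n(X^{ij},\cdot)$ dominate a common measure of mass $c>0$.
\end{lemma}
\begin{proof}
Run the chain from $X$, and let $v_k=(1-k/n)v$. The process $X_k+v_k$ starts at $X+v$ and ends at $X_n$. Comparing its Gaussian steps with those of $Q$ gives
\[
{\rm KL}\big(Q^n(X,\cdot)\,\big|\,Q^n(X+v,\cdot)\big)\le\frac{|v|_2^2}2+\frac h2\sum_{k<n}\bE|b(X_k+v_k)-b(X_k)|_2^2 .
\]
This is at most $C_\Lambda|v|_2^2$, so Pinsker's inequality gives (i) for $k\ge n$. For $k<n$, use the Hessian bound.

For (ii), take $v=X^{ij}-X$. The solvent force contributes $O(\beta^2)$. The solute contributes at most $C\Lambda^2$ times the probability that particle $i$ or $j$ enters $B_{\Lambda+10}(0)$ within $n$ steps. Each particle has bounded drift, so this contribution is at most $1$ if $R_\Lambda$ is large. Finally, two laws share mass at least $\frac12e^{-\rm KL}$, by the Bretagnolle--Huber inequality.
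\end{proof}

\subsection{An energy estimate along trajectories}
\begin{proposition}\label{prop:energy}
There is $r_0\ge2$ such that the following hold if $\beta_0$ is small, $r\ge r_0$ and $mh\le r^2$.
\begin{enumerate}
\item[(i)] $|\nabla\bar Q^mg|_2^2\lesssim\bar Q^m|\nabla g|_2^2$ for symmetric $g$.
\item[(ii)] Let $\sigma_k(x)=\int\xi_k(z)a(x-z)\dd z$ with $a$ as in Lemma \ref{lem:newton}, and suppose $|\xi_k|+r|\nabla\xi_k|\le\omega$ on $\bT$ for all $k$. Define $u_m=0$ and $u_k=\bar Qu_{k+1}+h\sigma_k$. Then, for $w=w_{r,\Sigma}$ and $0\le k\le m$,
\[
|w\nabla u_k|_2\lesssim\sqrt\beta\,r\,\|w\omega\|_{L^2(\bT)},\qquad|\nabla u_k|_4\lesssim r\,\|\omega\|_{L^4(\bT)} .
\]
\item[(iii)] If $f$ is a local observable with center $z_0$ and $w=w_{r,\{0,z_0\}}$, then $|\nabla_\theta Q^mf|+|w\nabla_xQ^mf|_2\lL r$.
\end{enumerate}
\end{proposition}

Since $r$ is arbitrary, (i) holds for all $m$. At fixed $N$, $Q^{\lfloor t/h\rfloor}g\to P_tg$ uniformly for continuous $g$, and gradient bounds pass to this limit after integration along curves. This proves Theorem \ref{thm:grad}. It also gives (iii) for $P_tf$ with $t\le r^2$.

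\begin{proof}
We treat all cases at once. Let $u_k=Qu_{k+1}+h\sigma_k$, with $W=0$ in (i) and (ii), and $\sigma_k=0$ in (i) and (iii). Let $q\in\{2,4\}$, and take $w\equiv1$ in (i) and whenever $q=4$. It suffices to bound $\nabla_xu_0$: the $\theta$ derivative commutes with $\bar Q$, and in (iii) it is bounded by Lemma \ref{lem:swap}. Below, $\gamma=0$ in (i) and (ii), and $\gamma=C_\Lambda$ in (iii).

Run the chain from a fixed point, and put $Z_k=\bE_k\nabla_xu_{k+1}(X_{k+1})$ and $\zeta_k=wZ_k$ for $k<m$. Weights with index $k$ are evaluated at $X_k$. By the chain rule,
\[
w\nabla_xu_k(X_k)=\zeta_k-hD_k,\qquad D_k=w(\nabla^2V_0Z_k-\nabla\sigma_k+\Gamma_k).
\]
The term $\Gamma_k$ comes from $\nabla^2W$. It is supported on the particles in $B_\Lambda(0)$, and $|w\Gamma_k|_2\le\gamma$ by Lemma \ref{lem:swap}(i). Set $\epsilon_i=1-w(X_{k,i})/w(X_{k+1,i})$. For $k<m-1$,
\begin{equation}\label{eq:back}
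\bE_k[\zeta_{k+1}-\zeta_k]=h\,\bE_kD_{k+1}+h\tilde D_k,\qquad h\tilde D_{k,i}=\bE_k[\epsilon_i(\zeta_{k+1}-hD_{k+1})_i].
\end{equation}
Put $\tilde D_{m-1}=0$. The vector $\zeta_k$ is a function of $X_k$, and permuting the particles permutes its components.

For $\zeta,\tilde\zeta,v\in\bR^3$, define $\zeta'=q|\zeta|^{q-2}\zeta$ and
\[
\Psi(\zeta,v)=|\zeta|^{q-2}|v|^2+|v|^q,\qquad\sB(\zeta,\tilde\zeta)=|\tilde\zeta|^q-|\zeta|^q-\zeta'\cdot(\tilde\zeta-\zeta).
\]
Direct expansion and Young's inequality give
\begin{gather}
\sB(\zeta,\tilde\zeta)\asymp\Psi(\zeta,\tilde\zeta-\zeta)\asymp\big||\zeta|^{q/2-1}\zeta-|\tilde\zeta|^{q/2-1}\tilde\zeta\big|^2,\label{eq:B1}\\
|(\tilde\zeta'-\zeta')\cdot v|+\Psi(\zeta,v)\lesssim\sB(\zeta,\tilde\zeta)+\Psi(\tilde\zeta,v).\label{eq:B2}
\end{gather}
For vectors in $(\bR^3)^N$, we sum $\Psi$ and $\sB$ over the particles. The local oscillation of $\zeta$ is $O_z(\zeta)=\min_{c\in\bR^3}\sum_{i\in I_z}\Psi(c,\zeta_i-c)$. We compare four sequences:
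\begin{gather*}
a_k=\bE|\zeta_k|_q^q,\qquad v_k=\bE\,\sB(\zeta_k,\zeta_{k+1}),\qquad o_k=\bE\int O_z(\zeta_k)\dd z,\\
e_k=\bE\big[|\zeta_k'\cdot D_k|+|\zeta_k'\cdot\tilde D_k|+\Psi(\zeta_k,D_k)+\Psi(\zeta_k,\tilde D_k)\big],
\end{gather*}
with $v_{m-1}=0$. Sums over $k$ run over $l\le k<m$, for an arbitrary $l\ge0$.

\emph{Step 1: the energy controls the variation.} By \eqref{eq:back}, $a_{k+1}-a_k=v_k+h\bE[\zeta_k'\cdot(D_{k+1}+\tilde D_k)]$. By \eqref{eq:B2}, replacing $\zeta_k'\cdot D_{k+1}$ by $\zeta_{k+1}'\cdot D_{k+1}$ costs at most $Ch(v_k+e_{k+1})$. Therefore
\begin{equation}\label{eq:s1}
a_l+\frac12\sum_kv_k\le a_{m-1}+Ch\sum_ke_k .
\end{equation}

\emph{Step 2: the variation controls the oscillation.} For $j\ge k$ we have the identity
\[
\sB(\zeta_k,\zeta_{j+1})=\sB(\zeta_k,\zeta_j)+\sB(\zeta_j,\zeta_{j+1})+(\zeta_j'-\zeta_k')\cdot(\zeta_{j+1}-\zeta_j).
\]
Take expectations and use \eqref{eq:back}, \eqref{eq:B2} and Gr\"onwall's lemma over $n$ steps. For $k+n<m$ this gives
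\[
\bE\,\sB(\zeta_k,\zeta_{k+n})\lesssim\sum_{j=k}^{k+n}(v_j+he_j).
\]
Now condition on $X_k$ and let $\tau_i=\bE_k\sB(\zeta_{k,i},\zeta_{k+n,i})$. Take $i,j\in I_z$, with $|z|\ge R_\Lambda+5$ in case (iii). The law of $\zeta_{k+n,j}$ started from $X_k$ is the law of $\zeta_{k+n,i}$ started from $X_k^{ij}$. By Lemma \ref{lem:swap}(ii), the conditional laws of $\zeta_{k+n,i}$ and $\zeta_{k+n,j}$ therefore share a mass bounded below. The triangle inequality in the last expression of \eqref{eq:B1} yields
\[
\sB(\zeta_{k,j},\zeta_{k,i})\lesssim\tau_i+\tau_j .
\]
Choosing $j\in I_z$ with the smallest $\tau_j$, we get $O_z(\zeta_k)\lesssim\sum_{i\in I_z}\tau_i$, however many particles $I_z$ contains. The excluded $z$ contribute at most $\gamma$, by Lemma \ref{lem:swap}(i). For $k\ge m-n$ we simply use $o_k\lesssim a_k$. Since $nh\le2$, summation gives
\begin{equation}\label{eq:s2}
h\sum_ko_k\lesssim\sum_k\big(v_k+he_k+h\gamma+h1_{k\ge m-n}\,a_k\big).
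\end{equation}

\emph{Step 3: the oscillation controls the errors.} We drop the index $k$. Let $|\zeta|_z$ be the $\ell^q$ norm over $I_z$, and let $R_z=O_z+r^{-2}|\zeta|_z^q$. Let $c$ attain the minimum in $O_z$, and put $y=\zeta-c$ on $I_z$. Then $|c|+|y|_q\lesssim|\zeta|_z$ and $|\zeta_i'-c'|\lesssim|c|^{q-2}|y_i|+|y_i|^{q-1}$. By Lemma \ref{lem:newton}(ii),
\begin{align*}
|\zeta'\cdot H_z\zeta|&=|(\zeta'-c')\cdot H_zy|\lesssim\beta\big(|c|^{q-2}|y|_2^2+|y|_q^q\big)=\beta O_z,\\
\Psi(\zeta,H_z\zeta)&\lesssim|c|^{q-2}|H_zy|_2^2+|y|_q^{q-2}|H_zy|_q^2+|H_zy|_q^q\lesssim\beta O_z .
\end{align*}
In the weighted case, $q=2$ and $w(x_i)/w(z)=1+O(1/r)$ on $I_z$. The same bounds then hold for $wH_zw^{-1}$, with $R_z$ in place of $O_z$. Similarly, by Lemma \ref{lem:newton}(i), $w\nabla\sigma=\int t_z\dd z$ with
\[
|t_z|_{4/3}\lesssim\beta\,w(z)\omega(z),\qquad|\zeta'\cdot t_z|\lesssim\beta\,w(z)\omega(z)\,|\zeta|_z^{q/2-1}R_z^{1/2}.
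\]
Young's inequality and the convexity of $\Psi(\zeta,\cdot)$ now give
\[
|\zeta'\cdot D|+\Psi(\zeta,D)\lesssim\beta\int\big(R_z+r^{q-2}(w\omega)^q\big)\dd z+\gamma .
\]

The term $\tilde D$ occurs only in the weighted case. Taylor's formula gives $\bE_k\epsilon_i=h\,b_i\cdot\nabla\log w(x_i)+O(h/r^2)$ and $\bE_k\epsilon_i^2\lesssim h/r^2$. Thus $\tilde D_i=(b_i\cdot\nabla\log w(x_i))\zeta_i+E_i$, where
\[
|E_i|\lesssim r^{-2}|\zeta_i|+r^{-1}\big(h^{-1}\bE_k|\zeta_{k+1,i}-\zeta_{k,i}|^2+h\bE_k|D_{k+1,i}|^2\big)^{1/2}.
\]
Apply Lemma \ref{lem:newton}(i) to $F$, with $\xi=1$, and subtract the constant $|c|^2\nabla\log w(z)$ in each window. We obtain
\[
\Big|\sum_i|\zeta_i|^2F_i\cdot\nabla\log w(x_i)\Big|\lesssim\beta\int\big(r^{-1}|\zeta|_zO_z^{1/2}+r^{-2}|\zeta|_z^2\big)\dd z\lesssim\beta\int R_z\dd z .
\]
The solute part of $b$ contributes at most $\gamma$. Collecting terms, for any $\delta\in(0,1)$,
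\begin{equation}\label{eq:s3}
\begin{aligned}
h\sum_ke_k\le{}&C(\beta+\delta+r^{-2})\sum_k(v_k+ho_k+he_k)\\
&+\frac{Ch}\delta\sum_k\big(r^{-2}a_k+\beta r^{q-2}\|w\omega\|_{L^q}^q+\gamma\big).
\end{aligned}
\end{equation}

\emph{Conclusion.} Insert \eqref{eq:s2} into \eqref{eq:s3}, and the result into \eqref{eq:s1}. If $\beta_0$, $\delta$ and $1/r_0$ are small, the sums of $e_k$ and $v_k$ are absorbed, leaving
\[
a_l\lesssim a_{m-1}+\beta r^q\|w\omega\|_{L^q}^q+r^2\gamma+h\sum_k(r^{-2}+1_{k\ge m-n})\,a_k .
\]
The coefficients in the last sum add up to at most $3$, so Gr\"onwall's lemma removes it. By H\"older's inequality, $a_{m-1}\lesssim\bE|w\nabla_xu_m(X_m)|_q^q$. Finally, $|w\nabla_xu_0|_q\lesssim a_0^{1/q}+\beta\|w\omega\|_{L^q}+\gamma$. All three claims follow.
\end{proof}

\section{Proofs for the Solvent Density}\label{app:flat}
For a weight $w$, let $\delta_w$ be the distance on $\bT$ with line element $|\mathrm dz|/w(z)$. Let $\cW_w$ be the associated quadratic Wasserstein distance between measures of mass $N$, and identify $x$ with $\sum_i\delta_{x_i}$. By Birkhoff's theorem, $\cW_w(x,x')^2$ is the minimum of $\sum_i\delta_w(x_i,x_i')^2$ over relabelings. Moving the particles along geodesics shows that, for symmetric $u$,
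\begin{equation}\label{eq:lip}
|u(x)-u(x')|\le\sup|w\nabla u|_2\;\cW_w(x,x').
\end{equation}
Let $n_z$ be the number of particles in $B_1(z)$. Since $p_1\ge c$ on $B_1$,
\begin{equation}\label{eq:count}
\|n_z\|\lesssim1+M(x).
\end{equation}

\begin{lemma}\label{lem:match}
For $w=w_{r,\Sigma}$ and any random $x$, we have $\|\cW_w(x,\rho\dd z)\|\lesssim(1+M(x))\,r^{8/5}$.
\end{lemma}
\begin{proof}
Write $M=M(x)$. Spreading each particle with the kernel $p_2$ has squared cost $O(\sum_iw(x_i)^{-2})$, whose mean is $O((1+M)r^3)$. It remains to transport $\rho+\varrho_2$ to $\rho$.

Let $J=-\int_2^\infty\nabla\varrho_s\dd s$, so that $\dv J=\varrho_2$. From $\varrho_s=p_{s/2}*\varrho_{s/2}$ we get $\|\nabla^j\varrho_s(z)\|\lesssim Ms^{-j/2-9/20}$ for $j=1,2$. Hence
\[
\|J(z)-J(z')\|\lesssim M\int_0^\infty\min\big(s^{-19/20},|z-z'|s^{-29/20}\big)\dd s\lesssim M|z-z'|^{1/10}.
\]
We may subtract any divergence-free field from $J$. If $\Sigma=\{z_1\}$, subtract the constant $J(z_1)$. If $\Sigma=\{z_1,z_2\}$, subtract in addition $\operatorname{curl}\big(\frac12\phi(z)\,v\times(z-z_2)\big)$. Here $v=J(z_2)-J(z_1)$, $\ell=|z_1-z_2|$, and $\phi$ is a cutoff equal to $1$ on $B_{\ell/4}(z_2)$, supported in $B_{\ell/2}(z_2)$, with $|\nabla\phi|\lesssim1/\ell$. This field is $O(|v|)$ everywhere and equals $v$ on $B_{\ell/4}(z_2)$. In both cases the resulting field $\tilde J$ satisfies $\|\tilde J(z)\|\lesssim M\dist(z,\Sigma)^{1/10}$.

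The densities $\rho+(1-t)\varrho_2\ge t\rho$ solve the continuity equation with flux $\tilde J$. As in \cite{Pey}, the Benamou--Brenier formula bounds the length of this path by
\[
\int_0^1(t\rho)^{-1/2}\dd t\,\Big(\int w^{-2}|\tilde J|^2\dd z\Big)^{1/2}.
\]
The norm $\|\cdot\|$ of this quantity is $O(Mr^{3/2+1/10})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
Let $M=\sup_kM(X_k)$. It is finite because, at fixed $N$, $\varrho_s$ decays exponentially in $s$, uniformly over configurations. Fix a time $k_*$, a point $z_*$ and $r\ge1$. For $k\le k_*$ put
\[
s_k=r^2+(k_*-k)h,\qquad\phi_k=p_{s_k}(\cdot-z_*),\qquad Y_k=\sum_i\phi_k(X_{k,i})-\rho .
\]
We must bound $\|Y_{k_*}\|$. Independence at time zero gives $\|Y_0\|\lesssim r^{-3/2}$. The Gaussian Poincar\'e inequality and \eqref{eq:count} give $\|Y_{k+1}-\bE_kY_{k+1}\|^2\lesssim h(1+M)s_k^{-5/2}$. The sum of these martingale increments therefore has norm $O(\sqrt{1+M}\,r^{-3/2})$.

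\emph{The drift in terms of a stress.} With $x$ the configuration at time $k$, we have $\bE_kY_{k+1}-Y_k=\sum_i(\phi_k(x_i+hb_i)-\phi_k(x_i))$. Using $\sum_j\nabla_j=-\nabla_z$ again,
\[
\sum_iF_i\cdot\nabla\phi_k(x_i)=-\int\Big\{U\Delta\phi_k(z)+\sum_j\nabla_jU\cdot\big(\nabla\phi_k(x_j)-\nabla\phi_k(z)\big)\Big\}\dd z .
\]
Define $S_h=S+\frac h2\sum_i\chi(y_i)F_i\otimes F_i$. It has range $3$, and $[S_h]\lesssim\beta$ by the bounds stated after Lemma \ref{lem:newton}. Taylor's formula gives
\[
\bE_kY_{k+1}-Y_k=h\sigma_k(x)+h\mathcal R_k,\qquad\sigma_k(x)=\int\nabla^2\phi_k(z):S_h(x-z)\dd z,
\]
where
\[
|\mathcal R_k|\lesssim\int(1+n_z^{1/4})\sup_{B_2(z)}|\nabla^3\phi_k|\dd z+|\nabla_xW|_1\sup|\nabla\phi_k| .
\]
By H\"older's inequality, $|\nabla_xW|_1\le\Lambda\,\#\{i:x_i\in B_\Lambda(0)\}^{1/4}$. Thus $\|\mathcal R_k\|\lL\sqrt{1+M}\,s_k^{-3/2}$, and $h\sum_k\|\mathcal R_k\|\lL\sqrt{1+M}/r$.

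\emph{The stress at scale $R$.} For $R=r,2r,4r,\dots$, consider the block of times $k_0\le k<k_1$ with $R^2<s_k\le4R^2$. On this block, define $u_{k_1}=0$ and $u_k=\bar Qu_{k+1}+h\sigma_k$. The heat kernel satisfies
\[
|\nabla^2\phi_k|+R|\nabla^3\phi_k|\lesssim R^{-5}e^{-c|z-z_*|^2/R^2}.
\]
Proposition \ref{prop:energy}(ii), applied to each entry of $S_h$ with $w=w_{r_0R,\{z_*\}}$, gives
\begin{equation}\label{eq:ubd}
|w\nabla u_k|_2\lesssim\sqrt\beta\,R^{-5/2},\qquad|\nabla u_k|_4\lesssim R^{-13/4}.
\end{equation}
Telescoping over the block,
\[
h\sum_k\sigma_k(X_k)=u_{k_0}(X_{k_0})+\sum_k\big(u_{k+1}(X_{k+1})-Qu_{k+1}(X_k)\big)+\sum_k(Q-\bar Q)u_{k+1}(X_k).
\]
The first sum on the right is a martingale. Its norm is $O(R^{-3/2})$, by \eqref{eq:ubd} and the Gaussian Poincar\'e inequality. Each term of the second sum is at most $h|\nabla W|_{4/3}\sup|\nabla u_{k+1}|_4$ in absolute value, so that sum is at most $C_\Lambda R^{-5/4}$.

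For the first term, note that $\bar Q$ commutes with translations and $\int\nabla^2\phi_k=0$. Hence $\int_\bT u_{k_0}(x+v)\dd v=0$, where $x+v$ is the translated configuration. The quantity $M(x)$ is unchanged by a fixed translation. So \eqref{eq:lip}, \eqref{eq:ubd} and Lemma \ref{lem:match} give, with $x$ the configuration at time $k_0$,
\[
\|u_{k_0}(x)\|\lesssim\sqrt\beta\,R^{-5/2}\sup_v\|\cW_w(x,x+v)\|\lesssim\sqrt\beta\,(1+M)R^{-9/10}.
\]

Summing over $R$ and taking the supremum over $k_*$, $z_*$ and $r$, we find
\[
M\le C\sqrt\beta\,(1+M)+C_\Lambda\sqrt{1+M}.
\]
If $C\sqrt{\beta_0}\le1/2$, then $M\le C_\Lambda$. For the claim about $\bar\pi$, take $W=0$ and let $k\to\infty$ and then $h\to0$ at fixed $N$. Every weak limit is invariant for $\bar P_t$ and so equals $\bar\pi$.
\end{proof}

\section{Proofs for the Relaxation of Local Observables}\label{app:relax}
Let $f$ be a local observable with center $z_0$. Write $\tilde f=f-\pi(f)$ and $\Sigma=\{0,z_0\}$.

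\begin{lemma}\label{lem:FK}
There is $\lambda_0>0$, depending only on $\Lambda$ and $\rho_0$, such that $\log\pi(e^{\lambda Tg_T})\le C_\Lambda\lambda^2T$ for $|\lambda|\le\lambda_0$.
\end{lemma}
\begin{proof}
By Jensen's inequality, the Feynman--Kac formula and the spectral theorem, the left side is at most $T\sup\{\lambda\pi(u^2\tilde f)-\pi(|\nabla u|_2^2):\pi(u^2)=1\}$. The densities of $\pi$ and $\bar\pi$ are comparable. With $a=e^{-W}\tilde f$ and $\mathcal I=\bar\pi(|\nabla u|_2^2)$, it therefore suffices to show
\begin{equation}\label{eq:TI}
|\bar\pi(u^2a)|\lL\mathcal I^{1/2}\big(\bar\pi(u^2)+\mathcal I\big)^{1/2}.
\end{equation}
Note that $\bar\pi(a)=0$. By the $L^1$ Poincar\'e inequality in $\theta$, we may replace $a$ by its average over $\theta$.

Let $\mathsf E_i$ denote integration of $x_i$ against its conditional law under $\bar\pi$. This law has density $L^{-3}(1+O(\beta))$. If another particle moves from $x_j$ to $x_j'$, the density changes by $O(\beta L^{-3})$ within distance $2$ of these two points, and by $O(\beta L^{-6})$ elsewhere.

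Let $\kappa=(1+\dist(\cdot,\Sigma))^{-4}+L^{-3}$. Let $\operatorname{osc}(\psi)$ be the least constant such that every such move changes $\psi$ by at most $\operatorname{osc}(\psi)(\kappa(x_j)+\kappa(x_j'))$. The move does not change $\mathsf E_j\psi$. For $i\ne j$, since $\int\kappa\lesssim1$, it changes $\mathsf E_i\psi$ by at most $(1+C\beta L^{-3})\operatorname{osc}(\psi)(\kappa(x_j)+\kappa(x_j'))$. So if $\beta_0\rho_0$ is small, the operator $\mathcal K=N^{-1}\sum_i\mathsf E_i$ contracts $\operatorname{osc}$ by the factor $1-1/(2N)$. Consequently $\psi=N^{-1}\sum_{t\ge0}\mathcal K^ta$ satisfies
\[
a=\sum_i(\psi-\mathsf E_i\psi),\qquad|\psi-\mathsf E_i\psi|\lesssim\operatorname{osc}(a)\,\kappa(x_i)\lL\kappa(x_i).
\]

Let $\langle\cdot\rangle_i$ be the Lebesgue average in $x_i$, and let $\varkappa=(1+\dist(\cdot,\Sigma))^{-2}$. On $\bT$ we have the potential estimate $|G(z)-\langle G\rangle|\lesssim\int|\nabla G(z')||z-z'|^{-2}\dd z'$, and also $\kappa*|\cdot|^{-2}\lesssim\varkappa$. Hence
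\begin{align*}
|\bar\pi(u^2a)|&=\Big|\sum_i\bar\pi\big((u^2-\langle u^2\rangle_i)(\psi-\mathsf E_i\psi)\big)\Big|\\
&\lL\sum_i\bar\pi\big(|\nabla_i(u^2)|\,\varkappa(x_i)\big)\le2\,\mathcal I^{1/2}\Big(\sum_i\bar\pi\big(u^2\varkappa(x_i)^2\big)\Big)^{1/2}.
\end{align*}
The function $\varkappa^2$ is bounded in $L^1\cap L^{3/2}$ uniformly in $L$. The Sobolev inequality $\|G-\langle G\rangle\|_{L^6}\lesssim\|\nabla G\|_{L^2}$ then gives $\langle u^2\varkappa^2\rangle_i\lesssim\langle|\nabla_iu|^2\rangle_i+L^{-3}\langle u^2\rangle_i$. Summing over $i$ proves \eqref{eq:TI}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:relax}]
For symmetric Lipschitz $\phi$, Theorem \ref{thm:grad} has two consequences:
\begin{gather}
\bar P_t\phi(X')\le\log\bar P_te^\phi(X)+C|X-X'|_2^2/t,\label{eq:LH}\\
|P_t\phi-\bar P_t\phi|\lL t\operatorname{Lip}(\phi).\label{eq:duh}
\end{gather}
For \eqref{eq:LH} we follow \cite{RW}. Let $X^s$, $0\le s\le t$, be the geodesic from $X$ to $X'$, and let $\Phi_s=\log\bar P_{t-s}e^\phi$. Then
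\[
\frac{\mathrm d}{\mathrm ds}\bar P_s\Phi_s(X^s)=-\bar P_s|\nabla\Phi_s|_2^2+\dot X^s\cdot\nabla\bar P_s\Phi_s\le C|\dot X^s|_2^2 .
\]
For \eqref{eq:duh}, use $P_t\phi-\bar P_t\phi=-\int_0^tP_s(\nabla W\cdot\nabla\bar P_{t-s}\phi)\dd s$. Since $|\nabla^2V|_2\lL1$, inequality \eqref{eq:LH} also holds for $P_1$, with constant $C_\Lambda$.

We now alternate these two bounds on dyadic time scales. Let $\lambda=\lambda_0(\ell/T)^{1/3}$ and $\phi=\lambda T|g_T|$, which takes values in $[0,2\lambda T]$. Define
\[
\phi_0(X)=\sup_{X'}\big\{P_1\phi(X')-C_\Lambda|X-X'|_2^2\big\},\quad
\phi_{j+1}(X)=\sup_{X'}\big\{\bar P_{2^j}\phi_j(X')-C2^{-j}|X-X'|_2^2\big\}.
\]
These functions are symmetric and take values in $[0,2\lambda T]$. The supremum defining $\phi_j$ is attained within distance $O(\sqrt{\lambda T2^j})$ of $X$, so $\operatorname{Lip}(\phi_j)\lL\sqrt{\lambda T2^{-j}}$.

By \eqref{eq:LH}, $e^{\phi_0}\le P_1e^\phi$ and $e^{\phi_{j+1}}\le\bar P_{2^j}e^{\phi_j}$. Stationarity and Lemma \ref{lem:FK} give
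\[
\bar\pi(\phi_j)\le\log\bar\pi(e^{\phi_j})\le\log\bar\pi(e^{\phi_0})\le C_\Lambda+\log\pi(e^\phi)\lL1+\lambda^2T .
\]
On the other hand, $P_1\phi\le\phi_0$, and \eqref{eq:duh} gives $P_{2^j}\phi_j\le\phi_{j+1}+C_\Lambda\sqrt{\lambda T2^j}$. Choose $\tau=2^J\in[\ell,2\ell)$ and iterate. For $|X-X'|_2\le\ell$,
\[
P_\tau\phi(X')\le\phi_J(X')+C_\Lambda\sqrt{\lambda T\ell}\le\phi_J(X)+C_\Lambda\sqrt{\lambda T\ell}.
\]
Since $|g_T-P_\tau g_T|\le2\tau/T$, we may take $\Theta=(\phi_J+C_\Lambda\sqrt{\lambda T\ell})/(\lambda T)+4\ell/T$. Its mean under $\bar\pi$ is $\lL(\ell/T)^{1/3}$.
\end{proof}

\section{Proof of the Convergence Bound}\label{app:main}
Keep $f$, $\Sigma$ and $g_T$ as above. Let $T=mh$ be larger than a suitable $C_\Lambda$, and put $r=\sqrt T$ and $w=w_{r,\Sigma}$. By Proposition \ref{prop:energy}(iii),
\begin{equation}\label{eq:loc}
|\nabla_\theta P_tf|+|w\nabla_xP_tf|_2\lL\sqrt T\qquad(0\le t\le T).
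\end{equation}

\begin{lemma}\label{lem:exact}
For every $k$, $\bE|g_T(X_k)|\lL T^{-1/18}$.
\end{lemma}
\begin{proof}
Let $\Omega_t=\{\dist(\cdot,\Sigma)<t\}$ and $R=C_1r\log T$, with $C_1$ a large constant. Write $X_k=(\theta,x)$, and let $X^*=(\theta^*,x^*)\sim\bar\pi$ be independent of it. Put $\hat w=w_{R,\Sigma}$ and $\ell=T^{5/6}$. By Proposition \ref{prop:flat}, Lemma \ref{lem:match} and Chebyshev's inequality, $\cW_{\hat w}(x,x^*)\le\ell$ outside an event of probability $\lL R^{16/5}\ell^{-2}\lesssim T^{-1/18}$. We discard that event and relabel $x$ so that the identity is an optimal matching.

\emph{Gluing.} We construct $x'$ with the same particles as $x$ in $\Omega_R$, and with $|x'-x^*|_2\lesssim\ell$. If $L\le100R$, then $\hat w\asymp1$ and we take $x'=x$. Assume $L>100R$.

For $\sigma\in\Sigma$, the set $A_\sigma=B_{10R}(\sigma)\setminus\Omega_{2R}$ has volume of order $R^3$. The conditional density of each $x_i^*$ is at least $cL^{-3}$. So each $A_\sigma$ contains at least $cR^3$ points of $x^*$, outside a further event of probability at most $2e^{-cR^3}$, which we also discard.

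If $x_i$ or $x_i^*$ lies in $\Omega_{10R}$, then $\delta_{\hat w}(x_i,x_i^*)\gtrsim\min(|x_i-x_i^*|,R)$. Call such an index \emph{long} if $|x_i-x_i^*|>R$. There are $O(\ell^2/R^2)$ long indices, which is much less than $R^3$. Define $x'$ as follows.
\begin{itemize}
\item If $x_i\in\Omega_R$ and $i$ is not long, set $x_i'=x_i$.
\item If $x_i\in\Omega_R$ and $i$ is long, let $\sigma\in\Sigma$ be nearest to $x_i$. Choose an unused index $l$ that is not long and has $x_l^*\in A_\sigma$, and set $x_l'=x_i$. Note that $x_l\notin\Omega_R$.
\item For every index $j$ not yet assigned, let $x_j'$ be a point of $\bT\setminus\Omega_R$ nearest to $x_j^*$.
\end{itemize}
Each displacement from $x^*$ is at most a constant times $\delta_{\hat w}(x_i,x_i^*)$ for some $i$, and each $i$ is charged at most twice. So $|x'-x^*|_2\lesssim\ell$. Proposition \ref{prop:relax}, with distance $C_\Lambda\ell$, gives $|g_T(\theta,x')|\le\Theta(X^*)$, where $\bE\Theta(X^*)\lL T^{-1/18}$.

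\emph{Removing the far particles.} It remains to compare $x$ with $x'$ when $L>100R$. Fix a point $z_\infty$ at distance at least $L/10$ from $\Sigma$. Any $z\notin\Omega_R$ can be joined to $z_\infty$ by a curve whose point at arclength $s$ is at distance at least $c(\dist(z,\Sigma)+s)$ from $\Sigma$. Indeed, first move a length $L/10$ in a direction orthogonal to the directions from $z$ to the points of $\Sigma$. Then continue along a path of length $O(L)$ that stays at distance $cL$ from $\Sigma$. Therefore $\delta_w(z,z_\infty)\lesssim re^{-c\dist(z,\Sigma)/r}$.

Moving all particles outside $\Omega_R$ to $z_\infty$ turns $x$ and $x'$ into the same unlabeled configuration. By \eqref{eq:lip} and \eqref{eq:loc},
\[
|g_T(\theta,x)-g_T(\theta,x')|^2\lL T^2\sum_{y\in x\cup x^*}e^{-c\max(\dist(y,\Sigma),R)/r}.
\]
By \eqref{eq:count}, the mean of the right side is $\lL T^{-1}$ if $C_1$ is large. On the discarded events we use $|g_T|\le2$.
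\end{proof}

\begin{lemma}\label{lem:disc}
For every $k$, $\ \bE\big|m^{-1}\sum_{j<m}Q^jf(X_k)-\pi(f)-g_T(X_k)\big|\lL h^{1/2}T^{9/4}$.
\end{lemma}
\begin{proof}
Let $u=P_tf$ with $t\le T-h$, and let $X^s=X+sb(X)+\sqrt2B_s$. By It\^o's formula,
\[
(Q-P_h)u(X)=\bE\int_0^h\big(b(X)-b(X^s)\big)\cdot\nabla P_{h-s}u(X^s)\dd s .
\]
Give the $\theta$ block weight $1$, and let $\Delta_i$ be the length of the displacement of block $i$. Then
\[
\sum_iw(X_i^s)^{-2}|b_i(X)-b_i(X^s)|^2\lL\sum_iw(X_i)^{-2}e^{2\Delta_i}\Delta_i^2 .
\]
For blocks with $\Delta_i>1$ this follows from $|b_i|\lL1$. For the others, integrate the Hessian along the segment from $X$ to $X^s$, using the bound $|w^{-1}\nabla^2V\,w|_2\lL1$, which holds by locality.

When $X$ is any iterate of the chain, the right side has mean $\lL hr^3$, by \eqref{eq:count} and Proposition \ref{prop:flat}. With \eqref{eq:loc}, this gives $\bE|(Q-P_h)u(X)|\lL h^{3/2}T^{5/4}$. Since $Q^jf-P_{jh}f=\sum_{l<j}Q^{j-1-l}(Q-P_h)P_{lh}f$, we get $\bE|Q^jf-P_{jh}f|(X_k)\lL h^{1/2}T^{9/4}$ for $j\le m$.

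The same displacement bound and \eqref{eq:loc} give $\bE|P_su-u|(X_k)\lL h^{1/2}T^{5/4}$ for $s\le h$. This controls the difference between the Riemann sum and the integral defining $g_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $T=mh$ be the largest multiple of $h$ not exceeding $\min(h^{-1/5},(kh)^{1/2})$. If $T\le C_\Lambda$, then \eqref{eq:avg} is trivial. Otherwise, split the first $k$ iterations into blocks of length $m$ and a remainder. By Lemmas \ref{lem:exact} and \ref{lem:disc}, the conditional mean of each block average, given the chain up to the start of the block, is within $C_\Lambda(T^{-1/18}+h^{1/20})$ of $\pi(f)$ in $L^1$. The deviations from these conditional means are bounded martingale differences. Hence
\[
\bE\Big|\frac1k\sum_{j<k}f(X_j)-\pi(f)\Big|\lL T^{-1/18}+h^{1/20}+(m/k)^{1/2}\lesssim h^{1/90}+(kh)^{-1/36}.
\]
This is \eqref{eq:avg}. Letting $k\to\infty$ and taking the supremum over $f$ gives \eqref{eq:bias}.
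\end{proof}

\section{Proofs for the Examples}\label{app:ex}
\begin{proof}[Proof for Example \ref{ex:ratchet}]
Consider first the algorithm on $\bR/2\pi\bZ$ with drift $\varepsilon a$, where $a(t)=2\cos t+2\cos2t$. Its stationary density $\mu(t)=\sum_k\mu_ke^{ikt}$, normalized by $\mu_0=1$, depends smoothly on $\varepsilon$ because the kernel is smooth and positive. Stationarity reads
\[
(e^{hk^2}-1)\mu_k=-ikh\varepsilon\,(a\mu)_k-\tfrac12k^2h^2\varepsilon^2(a^2\mu)_k+O(\varepsilon^3).
\]
Put $G_k=h/(e^{hk^2}-1)$ and solve to second order in $\varepsilon$. The mean velocity $v=\varepsilon\sum_ka_{-k}\mu_k$ is
\begin{align*}
v&=-\varepsilon^3\sum_{k,j}a_{-k}a_{k-j}a_j\big(kjG_kG_j+\tfrac12hk^2G_k\big)+O(\varepsilon^4)\\
&=-2\varepsilon^3\big(4G_1G_2-G_1^2+2hG_2+hG_1\big)+O(\varepsilon^4)=-\frac{\varepsilon^3h^2}{\cosh h}+O(\varepsilon^4).
\end{align*}
Fix $\varepsilon\ll\varepsilon_0$ with $v\ne0$. By the Poisson equation, there is a smooth periodic $\psi$ such that $t+\psi(t)$ has mean increment exactly $hv$ from every starting point.

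Let $v_L$ be an even function of the first coordinate $t\in[-L/2,L/2]$, with $C^2$ norm $O(\varepsilon)$ on the torus and $-v_L'=\varepsilon a$ on $[1,L/2-1]$. Choose $\Phi$ with $0\le\Phi'\in C_c^\infty(0,1/2)$ and $\Phi'=1$ on $[1/8,3/8]$. Under one step of the algorithm for a single particle, the function $L\Phi(|t|/L)+\Phi'(|t|/L)\psi(|t|)$ has mean increment $hv\,\Phi'(|t|/L)+O_{h,\varepsilon}(1/L)$. In stationarity this increment averages to zero. So under $\pi_h$ a particle lies in the slab $L/8\le t\le3L/8$ with probability $O_{h,\varepsilon}(1/L)$.

Hence some unit ball $B_1(z)$ has expected occupation tending to zero under $\pi_h$ as $L\to\infty$. Under $\pi$ the particles are independent, with density comparable to $L^{-3}$. The local observable $c(1-\exp(-\sum_i\eta(x_i-z)))$ therefore separates the two laws by a constant.
\end{proof}

\begin{proof}[Proof for Example \ref{ex:models}]
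Since $|\nabla\eta|\lesssim\eta^{3/4}$, we have $|\nabla m_A|_4\le|\nabla m_A|_{4/3}\lesssim m_A^{3/4}$. The matrix $\nabla^2m_A$ is block diagonal and bounded. So for $G(m)=1-e^{-m}$ or $G=\vartheta$, the function $G(m_A)$, the $\ell^{4/3}$ norm of its gradient and the $\ell^4$ operator norm of its Hessian are bounded independently of the number of points.

The entries of $\sum_j\nabla_j\bE_AG(m_A)\otimes y_j$ are derivatives along the maps $y\mapsto(I+tB)y$. After a change of variables in $A$, these derivatives fall on the smooth density of $A$. These entries therefore obey the same bounds, which proves (a).

In (b), and for $W$, the factor multiplying the cutoff involves at most $m_0+1$ particles wherever the cutoff or one of its derivatives is nonzero. The product rule completes the proof.
\end{proof}

\end{document}
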